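# The Price of Finite Termination for Local Preconditioners in Model Predictive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Interior-point solvers for Model Predictive Control (MPC) solve a two-point boundary-value problem at every iteration. Poupard, Heath and Güttel found an incomplete LU factorization of this system that needs no Riccati recursion and makes GMRES terminate in $n+1$ steps, where $n$ is the number of states. Its condition number, however, grows exponentially with the horizon $N$. We ask whether another choice of factors can avoid this.

We consider *local* preconditioners: sparse matrices whose entries and pivots are rational functions of bounded degree in the weights of a bounded number of consecutive stages. We assume positive definite weights and a controllable plant with nonsingular dynamics and a generic coupling property. Termination is required in exact arithmetic for all state barrier weights in an arbitrarily small box, and conditioning is the worst case over that box.

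For long horizons, termination in $m$ steps forces $m\ge n+1$ and $(m-1)\log\kappa\ge hN-O(\sqrt{mN})$, where $\kappa$ is the condition number and $e^{-h}$ is the product of the moduli of the closed-loop poles. If the residual of the factorization has rank at most a fixed $r\ge n$, the smallest possible $\kappa$ is $e^{\gamma N/\lfloor r/n\rfloor}$ up to a constant factor, where $\gamma$ is the growth rate of the Hamiltonian recursion. The Poupard–Heath–Güttel preconditioner has the fewest steps possible in this class and, for that number of steps, optimal conditioning up to a constant factor.

*Key words:* Predictive control, Preconditioning, GMRES, Multiple shooting, Lower bounds.

## 1 Introduction

The Newton system of an interior-point method for MPC is usually factorized by the Riccati recursion (Rao et al., 1998), in which each pivot is computed from the previous one. Poupard et al. (2020) proposed incomplete LU factors that can instead be written down stage by stage. They proved that GMRES then terminates within $n+1$ steps for every horizon and every value of the barrier weights, and they left ill-conditioning to future work. Their forward sweep is single shooting, whose exponential error growth is classical (Ascher et al., 1995). It is natural to ask whether this growth is a defect of the particular factors or a consequence of the termination guarantee itself.

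Several lines of research come close to this question.

1. Multiple shooting (Morrison et al., 1962) and generalized marching (Bank and Rose, 1977) reduce error growth by enlarging a matching system. Their analysis gives upper bounds for particular schemes.
2. Unstable triangular solves are a known cause of failure of incomplete LU (Elman, 1986; Chow and Saad, 1997; Scott and Tůma, 2026). These studies concern specified factorization rules.
3. Murphy et al. (2000) obtain termination in two or three steps. They use the exact Schur complement, whose factorization here again requires a recursion along the horizon.
4. Trifonov et al. (2026) show that Cholesky factors of tridiagonal matrices depend nonlocally on the data. This does not exclude finite termination with local factors, as the construction of Poupard et al. shows.

We know of no earlier lower bound that relates termination to conditioning over a whole class of such preconditioners. This paper proves bounds of this kind for sparse local preconditioners with rational entries, on plants satisfying Assumption 2.1. The method is to continue the barrier weights to complex values at which the Newton matrix has many nearly null vectors. We can do this while staying away from the zeros and poles of every local pivot, and this allows estimates to be carried back to the true weights.

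In Section 2 we define the problem. In Section 3 we study the transfer matrices of the Hamiltonian system, and in Section 4 we record upper bounds for shooting. In Section 5 we prove lower bounds for local preconditioners that terminate. In Section 6 we determine the optimal condition number when the residual has low rank.

## 2 MPC formulation

### 2.1 The Newton system

Consider the plant $x_{k+1}=Ax_k+Bu_k$ with $n$ states and box constraints. After elimination of the inputs, the Newton step $z_k=(x_k,\lambda_k)$, with $x_0=0$, satisfies

$$
Fz_{k+1}-E(q_k)z_k=b_k\quad(0\le k<N),\qquad Px_N-\lambda_N=b_N, \tag{1}
$$

where

$$
F=\begin{bmatrix}I&G\\0&A^{\mathsf T}\end{bmatrix},\quad
E(q_k)=\begin{bmatrix}A&0\\-Q_k&I\end{bmatrix},\quad G=BR^{-1}B^{\mathsf T}.
$$

The state barrier contributes a positive diagonal matrix to $Q_k$. We let it vary in a box, and write

$$
Q_k=Q-\operatorname{diag}(q_k),\qquad q_k\in\Omega=[0,\varepsilon]^n,
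$$

where $\varepsilon>0$ may be arbitrarily small. Such weights are called *admissible*. We keep $R$ and $P$ fixed, which only strengthens the lower bounds.

The matrix of (1) is denoted by $D=D(q)$ and has order $M=(2N+1)n$. Up to ordering, it is the matrix $D_{hqr}$ of Poupard et al. (2020). The following is assumed throughout.

**Assumption 2.1**

(a) *$A$ is nonsingular, $(A,B)$ is controllable, and $P$, $R$ and $Q-\varepsilon I$ are positive definite.*

(b) *$GA^{-\mathsf T}$ has a nonzero diagonal entry, and the undirected graph of its nonzero entries is connected.*

Part (b) holds for generic $(A,B)$. It excludes, for example, a plant made of independent subsystems.

The homogeneous equations read $z_{k+1}=S(q_k)z_k$, with $S(q_k)=F^{-1}E(q_k)=S\,U(q_k)$ and

$$
S=\begin{bmatrix}A+GA^{-\mathsf T}Q&-GA^{-\mathsf T}\\-A^{-\mathsf T}Q&A^{-\mathsf T}\end{bmatrix},\qquad
U(q_k)=\begin{bmatrix}I&0\\\operatorname{diag}(q_k)&I\end{bmatrix}. \tag{2}
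$$

These matrices lie in the group $\mathrm{Sp}=\mathrm{Sp}(2n,\mathbb C)$ of the form $\langle y,v\rangle=y^{\mathsf T}\mathcal Jv$, where $\mathcal J=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$. The *transfer matrix* of $\ell$ stages is

$$
\Phi(q_0,\dots,q_{\ell-1})=S(q_{\ell-1})\cdots S(q_0).
$$

Let $\Lambda=A+BK$ be the closed-loop matrix of the infinite-horizon regulator with weights $(Q,R)$. Its eigenvalues satisfy $0<|\mu_i|<1$, and $S$ is symplectically similar to $\operatorname{diag}(\Lambda,\Lambda^{-\mathsf T})$ (Lancaster and Rodman, 1995). Two rates will appear:

$$
h=-\sum_{i=1}^n\log|\mu_i|,\qquad
\gamma=\lim_{\ell\to\infty}\frac1\ell\log\max_{q\in\Omega^\ell}\|\Phi(q)\|.
$$

Thus $e^\gamma$ is a joint spectral radius. We have $\gamma\ge h/n>0$, and $\gamma\to-\log\min_i|\mu_i|$ as $\varepsilon\to0$.

### 2.2 Local preconditioners

Fix an integer $w\ge2n+2$. A *local function* is a quotient of real polynomials of degree at most $w$ in the weights of $w$ consecutive stages, with a denominator that has no admissible zero.

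**Definition 2.2** *An $M\times M$ matrix function $H(q)$ is a local preconditioner if the following hold.*

(a) *Its entries are local functions. Each row and column has at most $w$ entries that are not identically zero, and each $q_k$ occurs in at most $w$ entries.*

(b) *Its determinant is a product of local functions without admissible zeros, and each $q_k$ occurs in at most $w$ of these factors.*

The coefficients are arbitrary. They may depend on the stage, on $N$, and on any offline computation. The nonzero entries need not lie in a band.

For example, take two block banded triangular factors whose blocks at stage $k$ are obtained from nearby weights by a bounded number of arithmetic operations, without breakdown. Their product, with any permutation of rows and columns, is local for some $w$ independent of $N$. The factors in (b) are the determinants of the pivots. Block Jacobi, block Gauss–Seidel, a frozen Newton matrix, and a Riccati recursion restarted at fixed intervals are all local.

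We say that $H$ *terminates in $m$ steps* if the minimal polynomial of $H(q)^{-1}D(q)$ has degree at most $m$ for every admissible $q$. Equivalently, exact GMRES needs at most $m$ steps for every right-hand side, with left, right or split preconditioning. In particular, $\operatorname{rank}(D-H)\le r$ implies termination in $r+1$ steps.

With singular values $\sigma_1\ge\sigma_2\ge\cdots$, define

$$
\kappa_j(H)=\max_{q\in\Omega^N}\ \prod_{i=1}^j\Big(\|H(q)\|\,\sigma_i\big(H(q)^{-1}\big)\Big),\qquad \kappa(H)=\kappa_1(H).
$$

So $\kappa$ is the worst-case spectral condition number, while $\kappa_j$ accumulates the $j$ worst directions. The sequence $\kappa_j$ is nondecreasing and $1\le\kappa_j\le\kappa^j$.

Positive constants $c,C$ may change from line to line. They depend on $(A,B,Q,R,P,\varepsilon,w)$, but never on $N$ or $H$.

**Lemma 2.3** *For admissible $q$, we have $\|D\|\le C$, $\|D^{-1}\|\le C$ and $|\det D|\le C|\det A|^Ne^{hN}$.*

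**Proof.** The first bound is clear. Let $Dz=b$. Multiply the state equations by $\lambda_{k+1}^{\mathsf T}$ and the costate and terminal equations by $x_k^{\mathsf T}$, and add. The mixed terms cancel, leaving

$$
\sum_{k<N}\big(x_k^{\mathsf T}Q_kx_k+\lambda_{k+1}^{\mathsf T}G\lambda_{k+1}\big)+x_N^{\mathsf T}Px_N\le\|b\|\|z\|.
$$

Substitute $A^{\mathsf T}=\Lambda^{\mathsf T}-K^{\mathsf T}B^{\mathsf T}$ in the costate equations. They become a stable backward recursion driven by $x_k$, $B^{\mathsf T}\lambda_{k+1}$ and $b$. Hence $\|z\|^2\le C(\|b\|\|z\|+\|b\|^2)$, which gives the second bound.

Let $\mathcal F$ be the unit lower block bidiagonal matrix with subdiagonal $-A$. Put $\mathcal W=\mathcal F^{-1}(I\otimes G)\mathcal F^{-\mathsf T}$ and $\mathcal Q=\operatorname{diag}(Q_1,\dots,Q_{N-1},P)$. Block elimination gives $|\det D|=\det(I+\mathcal W^{1/2}\mathcal Q\mathcal W^{1/2})$, which is largest at $q=0$. At that point, forward elimination gives

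$$
|\det D|=|\det A|^N|\det Z_N|,\qquad Z_N=\begin{bmatrix}P&-I\end{bmatrix}S^N\begin{bmatrix}0\\I\end{bmatrix}. \tag{3}
$$

The product of the $n$ largest singular values of $S^N$ is at most $Ce^{hN}$, and the third bound follows. □

Consequently $\kappa(H)$ is comparable to the worst-case condition numbers of $H^{-1}D$ and $DH^{-1}$. If $H$ is a product of two factors, the product of their condition numbers is at least that of $H$.

## 3 Symplectic transfer matrices

### 3.1 Density

We first show that the diagonal barrier weights suffice to reach almost every symplectic matrix, once complex values are allowed. The proof adapts standard arguments on algebraic groups (Borel, 1991, Sect. 2.2) and on groups generated by transvections (cf. Deligne, 1980, Sect. 4.4).

**Lemma 3.1** *There is an integer $p$ such that $\Phi(\mathbb C^{np})$ is Zariski dense in $\mathrm{Sp}$.*

**Proof.** Put $\mathcal U_k=S^{-k}U(\mathbb C^n)S^k$, so that $S^{-p}\Phi(\mathbb C^{np})=\mathcal U_{p-1}\cdots\mathcal U_0$. The Zariski closures of these products are irreducible and increasing. They therefore equal a fixed set $\mathcal X$ for large $p$.

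This set is the closure of $(S^{-1}\mathcal XS)\,\mathcal U_0$. Hence $\mathcal X\mathcal U_0\subseteq\mathcal X$ and $S^{-1}\mathcal XS\subseteq\mathcal X$, and the latter inclusion is an equality by dimension. It follows that $\mathcal X\mathcal U_k\subseteq\mathcal X$ for every $k\in\mathbb Z$. Thus $\mathcal X$ contains the closure $\mathcal G$ of the group generated by the $\mathcal U_k$.

Let $\mathcal V$ be the set of $v$ for which all transvections $y\mapsto y+t\langle y,v\rangle v$, $t\in\mathbb C$, belong to $\mathcal G$. It is a closed $\mathcal G$-invariant cone, and it contains all the vectors $v_{k,i}=S^k(0,e_i)$. Suppose that $\mathcal V$ contains a subspace $W$ and a vector $v$ with $\langle W,v\rangle\ne0$. The vectors $y+t\langle y,v\rangle v$ with $y\in W$ are dense in $W+\mathbb Cv$, so $W+\mathbb Cv\subseteq\mathcal V$.

Now $\langle v_{k+1,j},v_{k,i}\rangle=-(GA^{-\mathsf T})_{ij}$. By Assumption 2.1(b), any two of the $v_{k,i}$ are joined by a chain of nonzero pairings. Therefore $\mathcal V$ contains their span.

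That span is $S$-invariant and has the form $W_1\times\mathbb C^n$. By (2), $W_1$ contains $\operatorname{range}G=\operatorname{range}B$ and is $A$-invariant. Controllability gives $W_1=\mathbb C^n$. So $\mathcal G$ contains all transvections, and these generate $\mathrm{Sp}$. □

In particular, the admissible stage matrices have no common nontrivial invariant subspace. For a compact family with this property, Barabanov's theorem (Barabanov, 1988; Jungers, 2009, Ch. 2) gives

$$
e^{\gamma\ell}\le\max_{q\in\Omega^\ell}\|\Phi(q)\|\le Ce^{\gamma\ell}. \tag{4}
$$

Since $\Phi^{-1}=-\mathcal J\Phi^{\mathsf T}\mathcal J$, the same bounds hold for the inverses.

**Lemma 3.2** *Let $\ell\ge2p$ and let $f$ be an affine function on $\mathbb C^{2n\times2n}$. For every matrix $X$,*

$$
|f(X)|\le C\big(1+e^{-\gamma\ell}\|X\|\big)\max_{q\in\Omega^\ell}|f(\Phi(q))|.
$$

**Proof.** An affine function that vanishes on $\Phi(\Omega^p)$ vanishes on $\mathrm{Sp}$ by Lemma 3.1. It is then zero, because $\mathrm{Sp}=-\mathrm{Sp}$ and $\mathrm{Sp}$ spans all matrices by Burnside's theorem. So every matrix is an affine combination of a fixed finite set of matrices $\Phi_i\in\Phi(\Omega^p)$.

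By (4), some $\Xi\in\Phi(\Omega^{\ell-2p})$ has an entry $\beta$ with $|\beta|\ge ce^{\gamma\ell}$. If $Y$ and $Y'$ are matrix units or zero, then $Y\Xi Y'$ is an affine combination, with bounded coefficients, of the admissible products $\Phi_i\Xi\Phi_j$. Hence $|f(0)|$ and all the values $|f(\beta e_ae_b^{\mathsf T})|$ are at most $C\max|f(\Phi(q))|$. Expanding $X$ in matrix units completes the proof. □

### 3.2 Probes

A *probe* is a run of $L=2p+2w$ stages with weights $(\xi,0,\eta,0)$. Here $\xi$ and $\eta$ are *blocks* of $p$ stages with variable complex weights, and each $0$ stands for $w$ stages.

Fix a local $H$ and $J$ disjoint probes. Set all other weights to zero, and collect the variables in $\zeta$. No local function involves two blocks.

For each block, take the entries of $H$ and the factors of $\det H$ in which it occurs. Multiply all their numerators and denominators, omitting numerators that have become identically zero. This *block polynomial* is nonzero and has degree at most $4pw^2$. Let $g(\zeta)$ be the product of the $2J$ block polynomials. Wherever $g\ne0$, the matrix $H$ is defined and nonsingular.

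**Lemma 3.3** *For any $X_1,\dots,X_J\in\mathrm{Sp}$ there is a complex point $\zeta^*$, with $g(\zeta^*)\ne0$, at which probe $i$ has transfer matrix $X_i$ for every $i$.*

*If all the $X_i$ equal a fixed $X$, we can choose $\zeta^*$ with components bounded by $C$, and an admissible $\zeta^0$ with $g(\zeta^0)\neq0$, such that*

$$
C^{-1}\le|f(\zeta^*)/f(\zeta^0)|\le C \tag{5}
$$

*for every divisor $f$ of a block polynomial. Here $C$ may depend on $X$, but not on $J$.*

**Proof.** The probes can be treated separately. Let $g_1(\xi)$ and $g_2(\eta)$ be the block polynomials of one probe, and let $X$ be its target. By Lemma 3.1 and Chevalley's theorem, $S^w\Phi(\{g_i\ne0\})$ contains a nonempty Zariski open subset $O_i$ of $\mathrm{Sp}$. As $\mathrm{Sp}$ is irreducible, $O_2$ meets $XO_1^{-1}$. This gives $\zeta^*$. An admissible $\zeta^0$ exists because a nonzero polynomial cannot vanish on a box.

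For uniformity, normalize the coefficient norms so that $\|g_1\|=\|g_2\|=1$. Such pairs of bounded degree form a compact set, and points chosen for one pair also serve for nearby pairs. We can therefore draw both points from a fixed finite set, with $|g_1g_2|\ge c$ at each.

Suppose that $g_1g_2=f\tilde f$. Since the degrees are bounded, compactness also gives $\|f\|\|\tilde f\|\le C$. At either point we have $|f|\le C\|f\|$ and $|\tilde f|\le C\|\tilde f\|$, and hence $|f|\ge c\|f\|$. This proves (5). □

## 4 Shooting preconditioners

The preconditioner $H_{hqr}$ of Poupard et al. (2020, Lemma 4.1) is obtained from $D$ by replacing the block column of $\lambda_0$ with one that has $I$ in the terminal rows and zeros elsewhere.

We also use a form of multiple shooting that integrates in both directions from each starting node. This device is classical; see Ascher et al. (1995) and, for optimal control, Trélat and Zuazua (2015). For $1\le s\le N$ put $t_j=\lfloor jN/s\rfloor$, $0\le j\le s$, and define $H_s$ as follows.

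1. For every odd $j$, delete from (1) the equation with right-hand side $b_{t_j}$.
2. In the vacated rows, prescribe $\lambda_0$, prescribe $z_{t_j}$ for every even $j$ with $0<j<s$, and prescribe $x_N$ if $s$ is even.

Each step involves exactly $sn$ rows.

**Proposition 4.1** *The matrices $H_{hqr}$ and $H_s$ are local. They satisfy*

$$
\operatorname{rank}(D-H_s)\le sn,\qquad\kappa(H_s)\le Ce^{\gamma N/s},
$$

$$
\operatorname{rank}(D-H_{hqr})\le n,\qquad\kappa(H_{hqr})\le Ce^{\gamma N},\qquad\kappa_j(H_{hqr})\le C^je^{hN}.
$$

**Proof.** A system with $H_{hqr}$ is solved by one forward sweep. A system with $H_s$ is solved by sweeps outward from the nodes $t_j$ with $j$ even. The pivots are $F$, $-E(q_k)$ and $\pm I$, all of which have constant determinant. This gives locality, and the ranks follow from the construction.

Both matrices have bounded norm. By (4), the block row and column sums of the inverse are at most $C\sum_{i\le\ell}e^{\gamma i}$, where $\ell$ is the length of the longest sweep. This gives the bounds on $\kappa$.

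Finally, $T=D^{-1}H_{hqr}$ has bounded norm, and at most $2n$ of its singular values differ from one. Hence

$$
\prod_{i\le j}\sigma_i(T^{-1})\le\frac{C}{|\det T|}=C\,\frac{|\det D|}{|\det A|^N}.
$$

Now use $H_{hqr}^{-1}=T^{-1}D^{-1}$ and Lemma 2.3. □

**Remark 4.2** At $q=0$, the matrix $Z_N$ in (3) is the trailing block of the companion-like matrix of Poupard et al. If $P$ is the stabilizing Riccati solution, then $[P,\,-I]\,S=\Lambda^{-\mathsf T}[P,\,-I]$, so the eigenvalues of $Z_N$ are $-\mu_i^{-N}$. For $A=B=Q=R=1$ and $N=40$, this eigenvalue has modulus about $5\times10^{16}$.

## 5 Lower bounds for finite termination

In this section no assumption is made on the rank of $D-H$.

### 5.1 The characteristic polynomial

Take $J$ disjoint probes as in Section 3.2, and put

$$
\Psi(\theta,\zeta)=g(\zeta)\det\big(D(\zeta)-\theta H(\zeta)\big).
$$

This is a polynomial of degree $M$ in $\theta$ and of total degree at most $CJ$ in $\zeta$. Its leading coefficient in $\theta$ is $\pm g\det H$, which divides $g^2$.

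Factor $\Psi=\Psi_1\Psi_2$ over $\mathbb C$, where $\Psi_1$ is the product of the irreducible factors that involve $\theta$ and occur exactly once. Let $\nu$ be the degree of $\Psi_1$ in $\theta$, and let $\alpha(\zeta)$ be its leading coefficient. The next lemma says that the repeated eigenvalues carry none of the nonlocal part of $\det D$.

**Lemma 5.1** *Let $H$ be local and terminate in $m<M$ steps. Then $\nu\le m-1$, and $H^{-1}D$ has $\nu$ simple eigenvalues at some admissible point. Moreover, every irreducible factor of $\alpha(\zeta)\Psi_2(0,\zeta)$ divides $g$.*

**Proof.** The product of the distinct irreducible factors of $\Psi$ that involve $\theta$ has a nonzero discriminant in $\theta$. Choose an admissible point where neither this discriminant nor $g$ vanishes. There the roots of the product are distinct eigenvalues of $H^{-1}D$, and the roots of $\Psi_1$ are simple eigenvalues. The product therefore has degree at most $m<M$ in $\theta$. So some factor involving $\theta$ is repeated, and $\nu\le m-1$.

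Both $\alpha$ and the factors of $\Psi$ that are free of $\theta$ divide $g^2$. If $\psi$ is a repeated factor, then $\psi(0,\zeta)^2$ divides $g\det D$. Each scalar weight occurs in at most one entry of $D$, so the nonzero polynomial $\det D$ is affine in each variable, and hence squarefree. Every irreducible factor of $\psi(0,\zeta)$ must therefore divide $g$. □

### 5.2 The least number of steps

**Theorem 5.2** *Let $N\ge L$, and let $H$ be local and terminate in $m$ steps. Then $m\ge n+1$. If $m=n+1$, there is a real constant $\theta_0\ne0$ such that $\operatorname{rank}(D-\theta_0H)\le n$ for all admissible weights.*

**Proof.** We may assume $m<M$. Use one probe. By Lemma 3.3 there is a point $\zeta^*$, with $g(\zeta^*)\neq0$, at which the transfer matrix of the whole horizon is $\left[\begin{smallmatrix}0&I\\-I&P\end{smallmatrix}\right]$. This matrix maps $\{x=0\}$ onto $\{\lambda=Px\}$. Thus $D(\zeta^*)$ has nullity $n$, and $\theta^n$ divides $\Psi(\theta,\zeta^*)$. Lemma 5.1 gives $\alpha(\zeta^*)\Psi_2(0,\zeta^*)\ne0$, so $n\le\nu\le m-1$.

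Now let $m=n+1$. By Lemma 5.1 and continuity, $H^{-1}D$ has $n$ simple eigenvalues throughout some full-dimensional sub-box of $\Omega^N$. The degree of its minimal polynomial leaves room for exactly one more eigenvalue $\theta(q)$, which must be real, nonzero and semisimple. So $D(q)-\theta(q)H(q)$ has rank $n$.

Let $q$ and $q'$ in the sub-box differ in one stage. Then $D(q)-D(q')$ and $H(q)-H(q')$ have ranks at most $n$ and $w$. It follows that

$$
\operatorname{rank}\big((\theta(q)-\theta(q'))H(q')\big)\le3n+w<M,
$$

and hence $\theta(q)=\theta(q')$. Thus $\theta(q)$ is a constant $\theta_0$ on the sub-box. The minors of order $n+1$ of $D-\theta_0H$ are rational functions that vanish there, so they vanish identically. □

### 5.3 Conditioning

**Theorem 5.3** *If $H$ is local and terminates in $m\le M$ steps, then*

$$
(m-1)\log\kappa(H)\ \ge\ \log\kappa_{m-1}(H)\ \ge\ hN-C\sqrt{mN},
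$$

*where $C$ does not depend on $m$.*

**Proof.** Only the second inequality needs proof. By enlarging $C$, we may assume that $m/N$ is smaller than any fixed positive constant. Put

$$
J=\lceil\sqrt{mN}\,\rceil,\qquad \ell=\Big\lfloor\frac{N-JL}{J+1}\Big\rfloor\ge1.
$$

Place $J$ probes, each preceded by a run of $\ell$ stages with zero weights. At least $\ell$ stages remain after the last probe.

*Step 1: nearly null vectors.* Work temporarily in a symplectic basis in which $S=\operatorname{diag}(\Lambda,\Lambda^{-\mathsf T})$. A matrix is similar to its transpose, so $\Lambda Y=Y\Lambda^{\mathsf T}$ for some nonsingular $Y$. Apply Lemma 3.3 with

$$
X=\begin{bmatrix}0&Y\\-Y^{-\mathsf T}&0\end{bmatrix},
$$

and use the superscripts $*$ and $0$ for evaluation at $\zeta^*$ and $\zeta^0$. For $v=(0,y)$ we have

$$
S^{-i}v=\big(0,(\Lambda^{\mathsf T})^iy\big),\qquad S^iXv=\big(Y(\Lambda^{\mathsf T})^iy,0\big). \tag{6}
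$$

So a solution that enters a probe at $v$ decays on both sides of it.

For a probe starting at node $t$, set $z_t=v$. Propagate the homogeneous equations to the nodes $t-\ell<k<t+L+\ell$, and set $z_k=0$ elsewhere. The vector $D^*z$ has only two nonzero blocks, namely $E(0)S^{-\ell}v$ and $-FS^\ell Xv$. By (6), both are bounded linear functions of $(\Lambda^{\mathsf T})^\ell y$.

Collect these vectors, for all probes and $y=e_1,\dots,e_n$, in an $M\times Jn$ matrix $\mathcal Y$. Each node is reached from at most two probes, and the starting node of a probe only from that probe. So all singular values of $\mathcal Y$ lie in $[c,C]$, and

$$
D^*\mathcal Y=\mathcal B\Lambda_\ell,\qquad\Lambda_\ell=I_J\otimes(\Lambda^{\mathsf T})^\ell,\qquad\|\mathcal B\|\le C.
$$

*Step 2: an upper bound on a circle.* Put $\tau=\|\Lambda^{-1}\|^{-\ell}$ and $\rho=\tau/\|H^*\|$. For $|\theta|=\rho$, let

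$$
T=(D^0)^{-1}(D^*-\theta H^*).
$$

Since $\tau\|\Lambda_\ell^{-1}\|\le1$, Lemma 2.3 gives $T\mathcal Y=\mathcal B'\Lambda_\ell$ with $\|\mathcal B'\|\le C$. Compare the $Jn$-dimensional volumes spanned by the columns of $T\mathcal Y$ and of $\mathcal Y$. This shows that the product of the $Jn$ smallest singular values of $T$ is at most $C^J|\det\Lambda_\ell|=C^Je^{-hJ\ell}$.

The matrix $D^*-D^0$ has bounded norm and rank at most $2pnJ$. So all singular values of $T$ are at most $C$, and all but $2pnJ$ of them are at most $1+C\tau$. Also $M\tau\le CJ\ell\tau\le CJ$, because $\|\Lambda^{-1}\|>1$. The remaining singular values therefore have product at most $C^J$, and

$$
|\det(D^*-\theta H^*)|\le C^Je^{-hJ\ell}\,|\det D^0|\qquad(|\theta|=\rho). \tag{7}
$$

*Step 3: a lower bound on the same circle.* Write

$$
\det(D-\theta H)=\frac{\Psi_1}{\alpha}\cdot\frac{\alpha\Psi_2}{g},\qquad
\phi(\zeta)=\frac{\alpha(\zeta)\Psi_2(0,\zeta)}{g(\zeta)}.
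$$

The first factor is monic of degree $\nu$ in $\theta$, and the second equals $\phi$ at $\theta=0$. By Jensen's formula, the geometric mean of the left side of (7) over the circle is at least $\rho^\nu|\phi(\zeta^*)|$.

By Lemma 5.1, $\phi$ is a constant times a quotient of products of at most $CJ$ irreducible divisors of $g$. So (5) gives $|\phi(\zeta^*)|\ge C^{-J}|\phi(\zeta^0)|$. On the other hand,

$$
|\det D^0|=|\theta_1\cdots\theta_\nu|\,|\phi(\zeta^0)|,
$$

where $\theta_1,\dots,\theta_\nu$ are the roots of $\Psi_1(\cdot,\zeta^0)$. Combining these facts with (7), we obtain

$$
\|H^*\|^\nu\,|\theta_1\cdots\theta_\nu|\ge C^{-J}\tau^\nu e^{hJ\ell}. \tag{8}
$$

*Step 4: return to admissible weights.* By (5), $|H^*_{ab}|\le C|H^0_{ab}|$ for every entry. Sparsity then gives $\|H^*\|\le C\|H^0\|$. The $\theta_i$ are eigenvalues of $(H^0)^{-1}D^0$, so Weyl's inequality and Lemma 2.3 give

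$$
|\theta_1\cdots\theta_\nu|\le C^\nu\prod_{i\le\nu}\sigma_i\big((H^0)^{-1}\big).
$$

As $\nu\le m-1$, inequality (8) yields

$$
\log\kappa_{m-1}(H)\ge hJ\ell-C(J+m\ell).
$$

Finally, $J\ell\ge N-CJ-\ell$ and $J+m\ell\le C\sqrt{mN}$. □

Theorem 5.3 and Proposition 4.1 can be summarized as follows.

**Corollary 5.4** *For each fixed $m\ge n+1$, the infimum of $\log\kappa_{m-1}(H)$ over local preconditioners that terminate in $m$ steps is $hN+O(\sqrt N)$. Moreover, every local preconditioner that terminates in $m$ steps, with $m$ not necessarily fixed, satisfies*

$$
m\ge\frac{cN}{1+\log\kappa(H)}.
$$

**Proof.** The first statement uses $H_{hqr}$ for the upper bound. The second follows from $C\sqrt{mN}\le hN/2+C'm$. □

Thus a fixed number of extra iterations can spread the ill-conditioning over more directions, but cannot lower its total exponential rate. Bounded conditioning requires order $N$ steps, and polynomial conditioning requires order $N/\log N$ steps. Both orders are attained by $H_s$, with $s=N$ and $s=\lceil N/\log N\rceil$ respectively.

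## 6 The case of a low-rank residual

### 6.1 The optimal condition number

When termination results from a low-rank residual, we can determine the best $\kappa$ itself. The reason is that, wherever $H$ agrees with $D$ for long enough, locality forces it to act as a pure forward or backward sweep. Constants in this section may also depend on $r$.

**Theorem 6.1** *Fix $r\ge n$ and put $s=\lfloor r/n\rfloor$. Every local $H$ with $\operatorname{rank}(D-H)\le r$ for all admissible weights satisfies*

$$
\kappa(H)\ge c\,e^{\gamma N/s}.
$$

*For $N\geq s$, the preconditioner $H_s$ attains this bound up to a constant factor.*

**Proof.** The last statement is Proposition 4.1. For the lower bound we may assume that $N$ is large, since $\kappa\geq1$.

*Step 1: condensation.* The residual $\Delta=D-H$ has at most $2w$ entries that are not identically zero in each row and column. Evaluate it at an admissible point where none of these vanishes. Its range is spanned by at most $r$ columns, so it has at most $2wr$ nonzero rows and at most $4w^2r$ nonzero entries.

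Mark stage $k$ if one of these entries lies in its rows, lies in the columns of $z_k$ or $z_{k+1}$, or involves $q_k$. Also mark the stages adjacent to the nodes $t_j=\lfloor jN/s\rfloor$, $0\le j\le s$. Finally, mark every maximal run of fewer than $L$ unmarked stages. At most $C$ stages are now marked. Set their weights to zero, which makes $\Delta$ constant.

Call the remaining runs *gaps*. There are at most $C$ of them. Let gap $i$ join node $k_i$ to node $k_i'$ and have length $\ell_i\ge L$. In a gap, $H$ and $D$ have the same equations, and the interior unknowns occur in no other equation. Remove those unknowns and replace the equations of the gap by

$$
z_{k_i'}=X_iz_{k_i},\qquad X_i\in\mathrm{Sp}. \tag{9}
$$

This produces square matrices $\hat D(X)$ and $\hat H(X)=\hat D(X)-\hat\Delta$ of bounded order, with $\operatorname{rank}\hat\Delta\le r$.

Place a probe in each gap. By Lemma 3.3, every choice of the $X_i$ is realized by complex weights at which $H$ is nonsingular. So $\hat H(X)$ is nonsingular for *all* symplectic $X_i$.

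Let $\mathcal K(X)$ be the restriction of $\hat H(X)^{-1}$ to right-hand sides that vanish in (9). When the $X_i$ come from admissible weights $q$, it is a submatrix of $H(q)^{-1}$.

*Step 2: every gap has a direction.* Fix all the matrices except $X_i$. Let $\mathcal N$ be the $2n$-dimensional solution space of the homogeneous system for $\hat H$ with the $i$th equation (9) omitted.

Suppose that some $z\in\mathcal N$ has $z_{k_i}\ne0$ and $z_{k_i'}\ne0$. As $\mathrm{Sp}$ acts transitively on nonzero vectors, some $X_i$ would make $\hat H(X)$ singular. So $\mathcal N$ is contained in the union of the subspaces $\{z_{k_i}=0\}$ and $\{z_{k_i'}=0\}$, and hence in one of them.

In the first case, $z\mapsto z_{k_i'}$ is an isomorphism of $\mathcal N$ onto $\mathbb C^{2n}$. In the second case, $z\mapsto z_{k_i}$ is. Let $\iota$ be the inverse of this isomorphism. Given a right-hand side, let $y$ solve all the equations except the omitted one. The full solution is then, respectively,

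$$
y+\iota\big(X_iy_{k_i}-y_{k_i'}\big)\qquad\text{or}\qquad y+\iota\big(X_i^{-1}y_{k_i'}-y_{k_i}\big).
$$

Since $X_i^{-1}=-\mathcal JX_i^{\mathsf T}\mathcal J$, each entry of $\mathcal K$ agrees on $\mathrm{Sp}$ with an affine function of $X_i$. Applying Lemma 3.2 to one gap at a time, we find

$$
\|\mathcal K(X)\|\le C\max_{q\in\Omega^N}\|H(q)^{-1}\|\quad\text{whenever all }X_i\in\mathrm{Sp}\text{ satisfy }\|X_i\|\le Ce^{\gamma\ell_i}. \tag{10}
$$

*Step 3: too many nearly null vectors.* Put $\Sigma=\operatorname{diag}(e^\gamma I,e^{-\gamma}I)$. Let $V_j=\mathcal J$ for $j<s$, and let $V_s=\left[\begin{smallmatrix}I&0\\P&I\end{smallmatrix}\right]$.

The gaps between $t_{j-1}$ and $t_j$ have total length $d_j\ge N/s-C>0$. The marked runs have bounded transfer matrices with bounded inverses. Take $X_i$ to be $\Sigma^{\ell_i}$, multiplied on both sides by bounded symplectic matrices that cancel the marked runs and, in the last gap before $t_j$, insert $V_j$. Then (10) applies, and the transfer matrix from $t_{j-1}$ to $t_j$ is

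$$
\Theta_j=V_j\Sigma^{d_j}.
$$

Let $\mathcal L_j=\{x=0\}$ for $0\le j<s$, and let $\mathcal L_s=\{\lambda=Px\}$. For $v_j\in\mathcal L_j$, the vectors $\Theta_{j+1}v_j$ (if $j<s$) and $\Theta_j^{-1}v_j$ (if $j>0$) have norm at most $Ce^{-\gamma N/s}\|v_j\|$.

Start from $v_j$ at node $t_j$ and propagate the homogeneous equations of $\hat D(X)$ in each available direction, stopping one node short of $t_{j-1}$ and $t_{j+1}$. Extend by zero, and let $z$ be the sum of these vectors over $j$. Then $z_{t_j}=v_j$, and $z$ satisfies (9) and both boundary conditions. Its only residuals are at marked stages adjacent to the nodes $t_j$, and

$$
\|\hat D(X)z\|\le Ce^{-\gamma N/s}\|z\|.
$$

These vectors $z$ form a space of dimension $(s+1)n>r$. So some nonzero $z$ in it has $\hat\Delta z=0$, that is, $\hat H(X)z=\hat D(X)z$. It follows that $\|\mathcal K(X)\|\ge ce^{\gamma N/s}$. Finally, $\|H(q)\|\ge1$ because $H$ shares the rows of a gap with $D$. The theorem now follows from (10). □

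### 6.2 Comparison

Multiplying $H$ by a nonzero constant changes neither its locality nor its condition number. Theorems 5.2 and 6.1 therefore give the following result, which assumes nothing about the residual.

**Corollary 6.2** *Let $N\ge L$. No local preconditioner terminates in fewer than $n+1$ steps. Every local $H$ that terminates in $n+1$ steps satisfies $\kappa(H)\ge c\,\kappa(H_{hqr})$.*

Theorem 6.1 also shows that raising the rank of the residual from $n$ to $2n-1$ gains at most a constant factor. Raising it to $2n$ halves the exponent.

For fixed $m>n+1$ and an unrestricted residual, our results place the best exponential growth rate of $\kappa$ between $h/(m-1)$ and $\gamma/\lfloor(m-1)/n\rfloor$. We have not closed this gap in general. The two rates agree when $n=1$, since Proposition 4.1 and Theorem 6.1 then give $\gamma=h$.

## 7 Conclusion

Under Assumption 2.1, a local preconditioner can make GMRES terminate in a number of steps independent of the horizon only by being exponentially ill-conditioned for some admissible weights. This happens although the Newton matrix itself is uniformly well conditioned on those weights. The total rate is fixed by the closed-loop poles. The factorization of Poupard et al. is optimal up to a constant at the least possible number of steps, and two-directional multiple shooting is optimal up to a constant for each fixed bound on the rank of the residual.

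These results concern exact termination. They do not restrict convergence to a prescribed tolerance, for which horizon-independent rates are available under suitable assumptions (Na et al., 2022). Our constants come from compactness and are not explicit. Singular $A$, and preconditioners with non-rational entries, are not covered.
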